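# On the Nonlinear Widths of Compact Operators from $L_p$ to $L_q$, $1<p,q<\infty$

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

When a linear model is fitted to data which are all subject to error, the resulting total approximation problem reduces to the following one: given an $m\times N$ matrix $Z$ of rank $N$,

$$\text{minimize } \|Zv\|_p \text{ over } v\in R^N \text{ with } \|v\|_q=1. \tag{1.1}$$

If $p=q=2$, the stationary values of (1.1) are the singular values of $Z$. Their reciprocals are the least errors with which the class $\{v:\|Zv\|_2\le 1\}$ can be described by $0,1,2,\dots$ parameters, whether the description is linear or merely continuous. For other $p$ and $q$, (1.1) is a nonlinear eigenvalue problem. Watson [20] studies it through the weighted least-squares problem obtained by freezing the weights at a stationary point. His second-order conditions compare the two problems by means of the number $(p-1)/(q-1)$, which does not depend on $Z$. This suggests that the best error of nonlinear approximation may be governed by linear problems for all $p$ and $q$.

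To formulate the question, let $X$ and $Y$ be closed subspaces of an $L_p$ space and an $L_q$ space, respectively. Let $X_1$ be the unit ball of $X$, and let $T:X\to Y$ be a compact linear operator. The *manifold width* [6] is

$$\delta_n(T)=\inf_{F,G}\ \sup_{x\in X_1}\|Tx-G(F(x))\|,$$

where $F:X_1\to R^n$ and $G:R^n\to Y$ are continuous. The *sphere embedding width* [15] is

$$\beta_n(T)=\sup_\phi\ \min_{z\in S^n}\|T\phi(z)\|,$$

where $\phi:S^n\to X_1$ is odd and continuous. The *Bernstein number* $b_n(T)$ is the supremum of the numbers $b$ for which $\|Tx\|\ge b\|x\|$ on some subspace of dimension $n+1$. If $T$ is the identity from $(R^N,\|Z\cdot\|_p)$ to $l_q^N$, then $1/\beta_0$ is the minimum in (1.1), and $1/\beta_1,\dots,1/\beta_{N-1}$ are its higher minimax values. The Borsuk–Ulam theorem gives the standard lower bound.

**THEOREM 1** [6, 15]. *For every $n\ge0$, $b_n(T)\le\beta_n(T)\le\delta_n(T)$.*

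The order of $\delta_n$ has been found for particular classes, notably finite-dimensional balls and Sobolev and Besov balls [6, 7, 15, 17]. The upper bounds there come from coordinates, splines or wavelets adapted to the class. For arbitrary operators, the known inequalities between widths leave a gap of a power of $n$ [10, 19]. If $Y$ is a Hilbert space and $F,G$ are subject to Lipschitz bounds, the corresponding widths are governed by entropy numbers [5], but the lower estimate uses those bounds.

The present paper determines the order of $\delta_n(T)$ from linear quantities when $1<p,q<\infty$. Let

$$a_n(T)=\inf\{\|T-L\|:\operatorname{rank}L\le n\},\qquad s_n(T)=\sup_{U,W}a_n(WTU). \tag{1.2}$$

Here $U$ ranges over the linear contractions $l_2\to X$ if $p<2$, and is the identity otherwise. Similarly $W$ ranges over the linear contractions $Y\to l_2$ if $q>2$, and is the identity otherwise. Apart from a shift of the index by one, these are four classical sequences [13].

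| | $q\le2$ | $q>2$ |
|---|---|---|
| $p\ge2$ | approximation numbers $a_n$ | Chang numbers $y_n$ |
| $p<2$ | Weyl numbers $x_n$ | Hilbert numbers $h_n$ |

It will be shown that for every compact $T$ and every $n\ge1$,

$$s_n(T)\le\kappa\,\delta_n(T),\qquad \delta_{6n+5}(T)\le c\sum_{j=0}^\infty s_{2^jn}(T), \tag{1.3}$$

where $c$ depends only on $p$ and $q$, and

$$\kappa=\left(\frac{\max(p-1,1)}{\min(q-1,1)}\right)^{1/2}. \tag{1.4}$$

Thus if either sequence has order $n^{-\alpha}(\log n)^\gamma$, with any $\alpha>0$, then so has the other. When $p\ge2\ge q$, no continuous method with $n$ parameters improves on the best linear method of rank $n$ by more than the factor $((p-1)/(q-1))^{1/2}$. When $p\le2\le q$, the Bernstein bound gives every such order correctly.

Section 2 collects the required properties of the norms, and the first inequality in (1.3) is obtained in Section 3. Section 4 converts bounds on $s_n$ into second-order conditions, from which the second inequality is derived in Section 5. All spaces are real, and it is assumed throughout that $1<p,q<\infty$.

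## 2. The Class of Norms

A norm $A$ will be called *$\kappa_A$-smooth* if

$$A(u+h)^2+A(u-h)^2\le2A(u)^2+2\kappa_A^2A(h)^2$$

for all $u,h$, and *$\kappa_A$-convex* if

$$A(u+h)^2+A(u-h)^2\ge2A(u)^2+2\kappa_A^{-2}A(h)^2. \tag{2.1}$$

The norm of $L_r$ is $(r-1)^{1/2}$-smooth for $2\le r<\infty$ and $(r-1)^{-1/2}$-convex for $1<r\le2$ (see [1]). Both properties pass to subspaces and quotients.

From now on $V$ is a space of finite dimension $N$ with a fixed Euclidean norm $|\cdot|$. For a locally bounded Borel function $f$ on $V$, put

$$f_\rho(v)=\int f(gv)\,\rho(dg), \tag{2.2}$$

where $\rho$ is a probability measure on $GL(V)$ with a $C^\infty$ density, supported in a small compact neighbourhood of the identity. Since $GL(V)$ acts transitively on $V\setminus\{0\}$, the function $f_\rho$ is $C^\infty$ there. Applying (2.2) to $A^2$ shows that a norm can be approximated by norms which are $C^\infty$ away from $0$ and have the same constant of smoothness or convexity.

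For such a norm, let $Q_A$ denote half the Hessian form of $A^2$ at a given point $v\ne0$. Then

$$Q_A(h)\le\kappa_A^2A(h)^2\qquad\text{or}\qquad Q_A(h)\ge\kappa_A^{-2}A(h)^2, \tag{2.3}$$

according as $A$ is $\kappa_A$-smooth or $\kappa_A$-convex. Let $B$ be a second such norm, and let $v$ be a stationary point of $B^2/A^2$ with value $\lambda^2$. The Hessian of $B^2/A^2$ at $v$ is then a positive multiple of

$$Q_B-\lambda^2Q_A. \tag{2.4}$$

In the case (1.1), wherever the second derivatives exist, the restriction of (2.4) to the tangent plane of the constraint is given by the matrix

$$(q-1)\operatorname{diag}\{|v_j|^{q-2}\}-(p-1)\lambda^pZ^{\mathrm T}\operatorname{diag}\{|(Zv)_i|^{p-2}\}Z.$$

The necessary condition in [20, Theorem 2] says that this restriction has no positive eigenvalue. Here the positive eigenvalues will instead be counted, with the help of a standard consequence of Morse theory.

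**LEMMA 1.** *Let $f$ be a $C^\infty$ function on a closed manifold. Suppose that its Hessian has at least $k$ negative eigenvalues at every critical point where $f\ge0$. Let $\phi$ map a compact polyhedron of dimension less than $k$ continuously into the manifold, with $f\circ\phi<0$ on a subpolyhedron $P_0$. Then $\phi$ is homotopic, relative to $P_0$, to a map into $\{f<0\}$.*

*Proof.* By compactness there is $\eta>0$ such that $f\circ\phi<-3\eta$ on $P_0$, and such that the hypothesis holds at all critical points where $f\ge-4\eta$. Choose a Morse function $\tilde f$ so close to $f$ in $C^2$ that $|\tilde f-f|<\eta$ and its critical points with $\tilde f\ge-2\eta$ have index at least $k$. Let $a\in(-2\eta,-\eta)$ be a regular value. Up to homotopy, the manifold is obtained from $\{\tilde f\le a\}$ by attaching cells of dimension at least $k$ [12]. This set contains $\phi(P_0)$ and lies in $\{f<0\}$, so cellular approximation applies. ∎

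## 3. Lower Bound Analysis

The linear method which competes with all continuous ones is read off from the frozen problem at a suitable stationary point.

**LEMMA 2.** *Let $A$ and $B$ be norms on $V$ which are $C^\infty$ away from $0$, with $A$ $\kappa_A$-smooth and $B$ $\kappa_B$-convex. Let $n<N$, and suppose that every odd continuous map $S^n\to V\setminus\{0\}$ takes some value $v$ with $B(v)\le\mu A(v)$. Then there is a linear map $L$ of rank at most $n$ with*

$$B(u-Lu)\le\kappa_A\kappa_B\,\mu A(u),\qquad u\in V.$$

*Proof.* Consider $f=\mu^2-B^2/A^2$ on the projective space of $V$. Suppose that (2.4) had at least $n+1$ positive eigenvalues at every stationary point with $\lambda\le\mu$. By Lemma 1, a projective subspace of dimension $n$ could then be deformed into $\{f<0\}$. Lifting the deformation to the sphere would give an odd map $S^n\to V\setminus\{0\}$ on whose image $B>\mu A$, contrary to the hypothesis.

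There is therefore a stationary point with $\lambda\le\mu$ at which (2.4) has at most $n$ positive eigenvalues. Since $Q_B$ is positive definite, coordinates can be chosen in which, at this point,

$$Q_B(u)=\sum u_i^2,\qquad Q_A(u)=\sum\alpha_iu_i^2,\qquad\alpha_i\ge0.$$

At most $n$ indices satisfy $\lambda^2\alpha_i<1$. Let $L$ be the projection onto those coordinates. Then, by (2.3),

$$\kappa_B^{-2}B(u-Lu)^2\le Q_B(u-Lu)\le\lambda^2Q_A(u)\le\mu^2\kappa_A^2A(u)^2.\qquad∎$$

**THEOREM 2.** *Let $1<p,q<\infty$, and let $T$ be a compact operator from a closed subspace of $L_p$ to a closed subspace of $L_q$. Then, with $\kappa$ given by (1.4),*

$$s_n(T)\le\kappa\,\beta_n(T)\le\kappa\,\delta_n(T),\qquad n\ge0.$$

*Proof.* Suppose first that $p\ge2\ge q$. Let $V\subset X$ have finite dimension greater than $n$. Let $A$ be the norm of $X$, and put $B(v)^2=\|Tv\|^2+\theta^2|v|^2$. Then $A$ is $(p-1)^{1/2}$-smooth and $B$ is $(q-1)^{-1/2}$-convex.

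Regularize both norms by (2.2). If $\theta$ and the support of $\rho$ are small, the hypothesis of Lemma 2 holds with $\mu$ as close as desired to $\beta_n(T)$. Hence for each $\eta>0$ there is $L_{V,\eta}:V\to Y$, of rank at most $n$, with

$$\|T|_V-L_{V,\eta}\|\le\kappa\beta_n(T)+\eta.$$

Since $Y$ is reflexive, these maps have a pointwise weak limit $L:X\to Y$ along an ultrafilter in which $V$ increases and $\eta\to0$. Then $\|T-L\|\le\kappa\beta_n(T)$. All determinants $\det(\langle\xi_i,Lu_j\rangle)$ of order $n+1$, with $\xi_i\in Y^*$ and $u_j\in X$, vanish in the limit. Thus $L$ has rank at most $n$.

In general, each operator $WTU$ in (1.2) is covered by this case, with exponents $\max(p,2)$ and $\min(q,2)$. It remains to observe that $\beta_n(WTU)\le\beta_n(T)$, and to use Theorem 1. ∎

Linear methods are continuous, and so the following holds term by term.

**COROLLARY.** *If in addition $p\ge2\ge q$, then*

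$$\delta_n(T)\le a_n(T)\le\left(\frac{p-1}{q-1}\right)^{1/2}\delta_n(T),\qquad n\ge0.$$

## 4. Second-Order Analysis

Let $A$ and $B$ be norms on $V$. Write $h_n(A,B)$, $x_n(A,B)$ and $y_n(A,B)$ for the Hilbert, Weyl and Chang numbers of the identity $(V,A)\to(V,B)$.

For $t>0$, the pair $(A,B)$ will be said to have *property $\mathcal P(m,t)$* if there is a $C^\infty$ function $\Phi$ on $V\setminus\{0\}$, positively homogeneous of degree 2, such that

(a) $\Phi\ge B^2-t^2A^2$,

(b) at every point, the Hessian of $\Phi$ is negative definite on some subspace of codimension at most $m$.

When $p\le2\le q$, the function in (a) essentially serves as $\Phi$.

**LEMMA 3.** *Let $A$ be $\kappa_A$-convex and $B$ be $\kappa_B$-smooth. Then $(A,B)$ has $\mathcal P(n,t)$ for every $t>\kappa_A\kappa_Bh_n(A,B)$.*

*Proof.* After regularizing and rescaling, so that $A$ decreases and $B$ increases slightly, it may be assumed that both norms are $C^\infty$ away from $0$. Take $\Phi=B^2-t^2A^2$ and fix a point.

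Give $V$ the Hilbert norm $Q_A^{1/2}$. By (2.3), $Uu=u/\kappa_A$ is a contraction from this space into $(V,A)$. There is also a contraction $W$ from $(V,B)$ into $l_2$ with $\|Wu\|^2=Q_B(u)/\kappa_B^2$. If $Q_B\ge t^2Q_A$ on a subspace of dimension $n+1$, then $a_n(WU)\ge t/(\kappa_A\kappa_B)$, which is impossible. Thus $Q_B-t^2Q_A$ has at most $n$ non-negative eigenvalues. ∎

If $q<2$, the upper bound on $Q_B$ is not available. In that case $\Phi$ will be obtained from a martingale inequality, by the method of extremal functions due to Burkholder [3]. Three known facts are needed. In them, $\theta_i$ are independent random signs and $\zeta=(\zeta_i)$ is a standard Gaussian vector.

(F1) In a subspace or quotient of $L_r$, $1<r<\infty$, changing the signs of the differences of a finite martingale $M$ changes $E\|M\|^2$ by at most a factor depending on $r$. For fixed vectors $d_i$ in such a space, $(E\|\sum\theta_id_i\|^2)^{1/2}$ and $E\|\sum\zeta_id_i\|$ agree to within a factor depending on $r$ [9, Chaps. 4, 6, 7].

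(F2) Let $D$ map $l_2^k$ into a normed space, with $\|D\|\le\sigma$, and let $\Gamma$ be a $k\times l$ standard Gaussian matrix. The Chevet–Gordon inequalities [8] state that

$$E\|D\zeta\|-\sigma\sqrt l\le E\min_{|z|=1}\|D\Gamma z\|\le E\max_{|z|=1}\|D\Gamma z\|\le E\|D\zeta\|+\sigma\sqrt l.$$

(F3) Every normed space of dimension $k$ is the range of a contraction $U$ defined on $l_2^k$, such that each $j$-dimensional subspace of $l_2^k$ contains a unit vector $z$ with $\|Uz\|\ge j/k$. This is the Dvoretzky–Rogers lemma (see [18]).

**LEMMA 4.** *Let $1<p\le2$ and $1<q<\infty$. Let $(V,A)$ be a subspace or quotient of $L_p$, and $(V,B)$ a subspace or quotient of $L_q$. Then for $n\ge1$ the pair $(A,B)$ has $\mathcal P(3n,t)$ whenever $t>c\,x_n(A,B)$, where $c$ depends only on $p$ and $q$.*

*Proof.* Write $x=x_n(A,B)$. A linear map $D:l_2^{n+1}\to V$ with columns $d_0,\dots,d_n$ will be called a *block of size* $\sigma\ge0$ if, for all $z$ and $i$,

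$$A(Dz)\le\sigma|z|,\qquad B(Dz)\le x\sigma|z|,\qquad A(d_i)\ge\sigma/12.$$

Every subspace of dimension $3n$ contains the range of a non-zero block. To see this, take $U$ from (F3) for that subspace with the norm $A$. By the definition of $x$, the inequality $B(Uz)\le x|z|$ holds on a subspace of $l_2^{3n}$ of dimension $2n$. Within it, (F3) allows orthonormal vectors $z_0,\dots,z_n$ to be chosen in turn with $A(Uz_i)\ge1/3$. Put $d_i=Uz_i$. The resulting $D$ has a further property: if $g$ and $g^{-1}$ have norm at most 2 for both $A$ and $B$, then $gD$ is a block of size 2.

A *walk* is a finite sum

$$M=\sum_kD_k\varepsilon^{(k)},$$

where the $\varepsilon^{(k)}$ are independent and uniform on $\{\pm1\}^{n+1}$, and $D_k$ is a block of size $\sigma_k$ depending only on $\varepsilon^{(1)},\dots,\varepsilon^{(k-1)}$. It will be shown that every walk satisfies

$$E\,B(M)^2\le\tau^2E\,A(M)^2,\qquad\tau=c_1x, \tag{4.1}$$

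with $c_1$ depending only on $p$ and $q$.

Let $\mathbf D=[D_1\ D_2\ \cdots]$ and $\sigma^2=\sum\sigma_k^2$, both of which depend on the signs. By the Cauchy–Schwarz inequality, $\mathbf D$ has norm at most $\sigma$ into $(V,A)$ and at most $x\sigma$ into $(V,B)$. With the signs fixed, put

$$\ell_A=E_\zeta A(\mathbf D\zeta),\qquad\ell_B=E_\zeta B(\mathbf D\zeta).$$

For any matrix $\Gamma$ with $n+1$ columns, the definition of $x$ gives

$$\min_{|z|=1}B(\mathbf D\Gamma z)\le x\max_{|z|=1}A(\mathbf D\Gamma z).$$

It follows from (F2) that

$$\ell_B\le x\left(\ell_A+2\sigma\sqrt{n+1}\right). \tag{4.2}$$

Now $M$ is a martingale whose differences are the columns of $\mathbf D$ multiplied by their signs. Multiply these differences by independent random signs and apply both parts of (F1). This shows that $E\,A(M)^2$ is comparable with $E\,\ell_A^2$, and $E\,B(M)^2$ with $E\,\ell_B^2$. Further, applying (2.1) to each difference in turn gives

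$$E\,A(M)^2\ge(p-1)(n+1)\,E\sigma^2/144.$$

Together with (4.2), these estimates prove (4.1).

Next define

$$\Psi(v)=\sup_M E\left[B(v+M)^2-4\tau^2A(v+M)^2\right],$$

the supremum being over all walks. By (4.1),

$$E\,B(v+M)^2\le2B(v)^2+4\tau^2E\,A(v+M)^2+4\tau^2A(v)^2.$$

Since $M=0$ is a walk, it follows that

$$B^2-4\tau^2A^2\le\Psi\le2B^2+4\tau^2A^2.$$

The function $\Psi$ is lower semicontinuous and homogeneous of degree 2. A step with any block $D$ may be followed by a nearly optimal walk from each of its finitely many outcomes, and so

$$\Psi(v)\ge E\,\Psi(v+D\varepsilon). \tag{4.3}$$

Choose $\rho$ so that $g$ and $g^{-1}$ have norm at most 2, for both norms, on its support. Given a subspace of dimension $3n$, let $D$ be the block constructed in it above. Applying (4.3) to the blocks $s\,gD$ gives $\Psi_\rho(v)\ge E\,\Psi_\rho(v+sD\varepsilon)$ for all $s$. Letting $s\to0$ shows that the values of the Hessian form of $\Psi_\rho$ on $d_0,\dots,d_n$ have a non-positive sum. This Hessian is therefore positive definite on no subspace of dimension $3n$.

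Consequently $\Phi=4\Psi_\rho-\eta|\cdot|^2$ satisfies (b) with $m=3n$, for every $\eta>0$. Since $4\Psi_\rho\ge B^2-64\tau^2A^2$, it also satisfies (a) if $t>8\tau$ and $\eta$ is small. ∎

## 5. Upper Bound Analysis

Let $K=\{v\in V:A(v)\le1\}$, where $A$ is now assumed to be $C^1$ away from $0$. Distances in $V$ are measured in the norm $B$, and the dual norms on $V^*$ are denoted by $A^*$ and $B^*$.

The aim is to move $K$ a short distance into a polyhedron of low dimension. It is first shown that a polyhedron of high codimension can be moved off $K$. This motion is then reversed, so that a polyhedron in $K$ is moved off the dual skeleton of a fine grid.

The following case of Michael's selection theorem [11, Theorem 1.2] is used. Let a lower semicontinuous map assign a non-empty closed subset of a complete metric space to each point of a compact metric space of dimension at most $k$. If these subsets are $(k-1)$-connected and form an equi-locally $(k-1)$-connected family, then the map has a continuous selection.

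**LEMMA 5.** *Let $(A,B)$ or $(B^*,A^*)$ have $\mathcal P(m,t)$, and let $\Sigma\subset V\setminus\{0\}$ be a compact polyhedron of dimension at most $N-m-3$. Then there is a continuous map $h:\Sigma\to V\setminus K$ with $B(h(x)-x)<3t$ for all $x\in\Sigma$.*

*Proof.* It may be assumed that $\Sigma$ is not empty. Suppose that $(A,B)$ has $\mathcal P(m,t)$, and let $\nu:\Sigma\to V^*\setminus\{0\}$ be continuous. The main point is that there is a continuous $d:\Sigma\to V$ with

$$\langle\nu(x),d(x)\rangle=0,\qquad B(d(x))<tA(d(x)). \tag{5.1}$$

Let $S_x$ be the Euclidean unit sphere of $\ker\nu(x)$, which has dimension $N-2$, and let $F_x=S_x\cap\{\Phi<0\}$. By Euler's identity, the Hessian of $\Phi$ on $S_x$ at $v$ is the restriction of $\nabla^2\Phi(v)-2\Phi(v)I$ to the tangent space. Wherever $\Phi\ge0$, it therefore has at least $N-m-2\ge1$ negative eigenvalues.

By Lemma 1, $F_x$ is not empty. Moreover, a sphere of dimension at most $N-m-4$ mapped into $F_x$ can be contracted in $S_x$, and hence, by Lemma 1, in $F_x$.

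The sets $\{x\}\times F_x$ are the fibres of an open subset of a locally trivial sphere bundle over $\Sigma$. This open subset is completely metrizable. Each of its points has arbitrarily small neighbourhoods which are products of an open set of $\Sigma$ and a disc. The fibres thus depend lower semicontinuously on $x$ and are equi-locally contractible. Michael's theorem gives a selection $d(x)\in F_x$, and (5.1) follows from (a).

Now take $\nu(x)=\nabla A(x)$, and rescale so that $A(d(x))=3$. Convexity gives $A(x+d(x))\ge A(x)$, while the triangle inequality gives $A(x+d(x))\ge3-A(x)$. Hence $h(x)=x+d(x)$ has the required properties.

If instead $(B^*,A^*)$ has $\mathcal P(m,t)$, apply the construction of (5.1) in $V^*$, with $\nu(x)=x$. This gives a continuous $\xi:\Sigma\to V^*$ with

$$\langle\xi(x),x\rangle=0,\qquad B^*(\xi(x))=1,\qquad A^*(\xi(x))<t.$$

A partition of unity gives a continuous $e:\Sigma\to V$ with $B(e(x))\le1$ and $\langle\xi(x),e(x)\rangle>1/2$. For $h(x)=x+2te(x)$,

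$$\langle\xi(x),h(x)\rangle>t>A^*(\xi(x)),$$

so that $h(x)\notin K$. ∎

The reversal is a single step of the engulfing method of Stallings [16] and Bing [2]. A proof is included because the bound on the displacement must not depend on the dimension.

**LEMMA 6.** *Let $r\ge1$, and let $\Sigma$ and $P$ be compact polyhedra in $V$ with*

$$\dim\Sigma\le N-r-1,\qquad\dim P\le2r-2.$$

*If a continuous map $h:\Sigma\to V\setminus P$ moves every point by less than $\epsilon$, then some continuous map $f:P\to V\setminus\Sigma$ moves every point by less than $\epsilon$.*

*Proof.* Choose $\epsilon'$ and $\eta>0$ so that $h$ moves every point by less than $\epsilon'$, and $\epsilon'+3\eta<\epsilon$. Let $I=[0,1]$, and let $\pi:\Sigma\times I\to\Sigma$ be the projection.

Triangulate $\Sigma\times I$ finely, and call a vertex $(x,s)$ *free* if $s>0$. Let $H:\Sigma\times I\to V$ be affine on each simplex, with $H(x,0)=x$, and with each free vertex sent close to $x+s(h(x)-x)$. Then $H(\Sigma\times\{1\})$ misses $P$, and every track $H(\{x\}\times I)$ has diameter less than $\epsilon'$.

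Two distinct points with the same barycentric weights at all free vertices have the same $s$ and the same value of $H-\pi$, so their images differ. For any other pair $z,z'$, the difference $H(z)-H(z')$ is a submersion as a function of the images of the free vertices. By Sard's theorem, these images can be chosen so that all points sharing their image with another point lie in a compact polyhedron of dimension at most $2(N-r)-N$. Let $\Sigma_0$ be its projection, and put

$$L_0=H\big((\Sigma\times\{1\})\cup(\Sigma_0\times I)\big).$$

Since

$$\dim P+\dim H(\Sigma_0\times I)\le(2r-2)+(N-2r+1)<N,$$

some translate $P_0$ of $P$, by less than $\eta$, misses $L_0$.

Subdivide so that $\pi$ is simplicial, $\Sigma_0$ is a subcomplex, and $H(\sigma\times I)$ has diameter less than $\epsilon'$ for every simplex $\sigma$ of $\Sigma$ (see [14]). For $\sigma\not\subset\Sigma_0$, with relative interior $\sigma^\circ$, the set $\sigma^\circ\times[0,1)$ is a stack of cells

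$$\Delta=\{(x,s):x\in\sigma^\circ,\ a(x)\le s<b(x)\}. \tag{5.2}$$

Here $a$ and $b$ are affine, and $H$ is affine on $\Delta$.

Each point of $\sigma^\circ\times I$ is the only preimage of its image. Hence, if neither of $\sigma,\sigma'$ is a face of the other, each of $H(\sigma^\circ\times I)$ and $H(\sigma'^\circ\times I)$ misses the closure of the other. There are therefore open sets $O_\sigma\supset H(\sigma^\circ\times I)$, lying within distance $\eta$ of these sets, such that $O_\sigma$ meets $O_{\sigma'}$ only if one simplex is a face of the other.

List the cells (5.2) as $\Delta_1,\dots,\Delta_k$, in order of increasing $\dim\sigma$ and from top to bottom over each $\sigma$. Then

$$L_i=L_0\cup H(\Delta_1)\cup\dots\cup H(\Delta_i)$$

is compact, and $L_k\supset\Sigma$. Given a compact set $P_{i-1}$ missing $L_{i-1}$, a continuous map $f_i$ will be constructed for which $P_i=f_i(P_{i-1})$ misses $L_i$.

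Let $\Delta_i$ be the cell (5.2). The set $C=P_{i-1}\cap H(\Delta_i)=P_{i-1}\cap L_i$ is compact. If it is empty, let $f_i$ be the identity. Otherwise extend $H|_{\Delta_i}$ to an affine injection $\tilde H$ of the affine hull of $\Delta_i$, and put $e=\partial\tilde H/\partial s$. Choose an affine function $\ell$ on $V$ with $\ell(\tilde H(x,s))=s-a(x)$. For small $\omega>0$, let $\chi:V\to[0,1]$ be continuous, equal to 1 on $C$, and zero outside the $\omega$-neighbourhood of $C$. Define

$$f_i(y)=y-\chi(y)(\ell(y)+\omega)e.$$

The set

$$\{y-\lambda e:y\in C,\ 0\le\lambda\le\ell(y)\}$$

is a compact subset of $H(\Delta_i)$. For small $\omega$, every point which is moved starts and finishes close to this set, and so in $O_\sigma\setminus L_{i-1}$.

Suppose that $y\in P_{i-1}$ and $f_i(y)\in H(\Delta_i)$. If $\chi(y)=0$, then $y\in C$, which is impossible. Thus $\chi(y)>0$, and $y=\tilde H(x,s)$ with $x\in\sigma^\circ$. For small $\omega$, the closeness of $y$ to $C$ gives $s<b(x)$. Also

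$$0\le\ell(f_i(y))=(1-\chi(y))\ell(y)-\chi(y)\omega,$$

so that $\ell(y)>0$ and $\chi(y)<1$. The first of these inequalities puts $y$ in $C$, contradicting the second. Hence $P_i$ misses $L_i$.

Let $f$ be the initial translation followed by $f_1,\dots,f_k$. Then $f(P)$ misses $\Sigma$. If two successive moves of a point belong to $\sigma$ and $\sigma'$, then $O_\sigma$ meets $O_{\sigma'}$, so $\sigma$ is a face of $\sigma'$. All the moves of that point therefore start and finish within $\eta$ of $H(\sigma\times I)$, where $\sigma$ is the last simplex involved. Its total displacement is at most $\epsilon'+3\eta<\epsilon$. ∎

**LEMMA 7.** *Let $(A,B)$ or $(B^*,A^*)$ have $\mathcal P(m,t)$, and let $P\subset K$ be a compact polyhedron of dimension at most $2m+2$. Then there is a continuous map of $P$ into a compact polyhedron $P'\subset K$ of dimension at most $m+2$ which moves every point by less than $7t$.*

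*Proof.* Put $r=m+2$. There is nothing to prove unless $r<N$. Choose coordinates in which the unit cube has diameter less than $t/4$. Let $\Sigma_\infty$ be the set of points having at least $r+1$ coordinates in $\mathbb Z+\frac12$. Let $\Sigma$ be its intersection with a cube containing the $3t$-neighbourhood of $K$. Then $0\notin\Sigma$ and $\dim\Sigma\le N-r-1$. By Lemmas 5 and 6, $P$ can be mapped into $V\setminus\Sigma_\infty$ with displacement less than $3t$.

For $v\notin\Sigma_\infty$, let $u_i$ be the distance from $v_i$ to $\mathbb Z+\frac12$, and let $u_*>0$ be the $(r+1)$st smallest of these distances. Move each $v_i$ towards its nearest integer until its distance from $\mathbb Z+\frac12$ is $\frac12\min(1,u_i/u_*)$. This defines a continuous map into the $r$-skeleton of the integer grid, with displacement less than $t/4$.

Finally, triangulate those cells of the skeleton which meet the image of $P$. Each vertex is within $3t+t/2$ of $K$. Send it to a nearest point of $K$, and extend affinely. By convexity, this map has displacement at most $3t+t/2$, and its image is a polyhedron $P'\subset K$ of dimension at most $r$. ∎

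**THEOREM 3.** *Let $1<p,q<\infty$. There is a constant $c$, depending only on $p$ and $q$, such that every compact operator $T$ from a closed subspace of $L_p$ to a closed subspace of $L_q$ satisfies*

$$\delta_{6n+5}(T)\le c\sum_{j=0}^\infty s_{2^jn}(T),\qquad n\ge1.$$

*Proof.* If $p\ge2\ge q$, this follows from $\delta_n\le a_n$. Otherwise let $\eta>0$. Take finitely many points of $X_1$ whose images form an $\eta$-net of $T(X_1)$, and let $V$ be their span. Let $A$ be the norm of $X$ on $V$, which is $C^1$ away from $0$. A partition of unity gives a continuous map $\psi$ of $X_1$ into the convex hull $P\subset K$ of these points, with $\|Tx-T\psi(x)\|\le2\eta$.

Choose an injective contraction $J:(V,A)\to l_q^N$, and for $\theta>0$ put

$$B(v)=\left(\|Tv\|^q+\theta^q\|Jv\|_q^q\right)^{1/q}.$$

Thus $(V,B)$ is a subspace of $Y\oplus_ql_q^N$, and so of an $L_q$ space. It will be shown that, for every $k\ge1$,

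$$(A,B)\text{ or }(B^*,A^*)\text{ has }\mathcal P(3k,t_k),\qquad t_k=c_2(s_k(T)+\theta), \tag{5.3}$$

where $c_2$ depends only on $p$ and $q$.

Let $p<2$ and $q\le2$. For an operator $R$ on a Hilbert space, $a_k(R)$ is the infimum of the norms of its restrictions to closed subspaces of codimension at most $k$. Hence $x_k(A,B)\le s_k(T)+\theta$, and Lemma 4 gives (5.3).

Let $q>2$. By Maurey's extension theorem (see [18]), a contraction from a subspace of $L_q$ into $l_2$ extends to the whole space, with norm at most a constant $c_q$. Every contraction $(V,B)\to l_2$ therefore has the form

$$W_1T|_V+\theta W_2J,\qquad\|W_1\|,\|W_2\|\le c_q.$$

If $p<2$, it follows that $h_k(A,B)\le c_q(s_k(T)+\theta)$, and Lemma 3 gives (5.3). If $p\ge2$, it follows on taking adjoints that

$$x_k(B^*,A^*)=y_k(A,B)\le c_q(s_k(T)+\theta).$$

Here $(V^*,B^*)$ and $(V^*,A^*)$ are quotients of $L_{q/(q-1)}$ and $L_{p/(p-1)}$, and $q/(q-1)<2$. Lemma 4, applied to the dual pair, completes the proof of (5.3).

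Now put $m_j=3\cdot2^jn$, so that $2m_j+2=m_{j+1}+2$, and choose $j_0$ with $2m_{j_0}+2\ge N$. Apply Lemma 7 with $m=m_j$, for $j=j_0,j_0-1,\dots,0$ in turn. The result is a continuous map $f$ of $P$ into a compact polyhedron $P'\subset K$ of dimension at most $3n+2$, with

$$\|Tv-Tf(v)\|\le7c_2\sum_{j=0}^{j_0}\left(s_{2^jn}(T)+\theta\right),\qquad v\in P.$$

There is an embedding $\iota:P'\to R^{6n+5}$. Take $F=\iota\circ f\circ\psi$, and let $G$ be $T$ composed with a continuous extension of $\iota^{-1}$ to a map $R^{6n+5}\to V$. Since $j_0$ does not depend on $\theta$, the theorem follows on letting $\theta\to0$ and then $\eta\to0$. ∎

**COROLLARY.** *Let $T$ be as in Theorem 3, and let $w_n=n^{-\alpha}(\log n)^\gamma$, with $\alpha>0$ and $\gamma$ real.*

(i) *If one of $\delta_n(T)$, $\beta_n(T)$, $s_n(T)$ is $O(w_n)$, then all three are. If one has exact order $w_n$, then all three have.*

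(ii) *If $p\le2\le q$, then $b_n(T)$ may be added to the list in* (i).

(iii) *If $X=L_p$ and $Y=L_q$, then $\delta_n(T^*)$ may be added to the list in* (i).

*Proof.* For $n\ge2$,

$$w_{2^jn}\le2^{-\alpha j}(1+j)^{|\gamma|}w_n.$$

The upper estimates in (i) therefore follow from Theorems 2 and 3, and lower estimates pass from $s_n$ to $\beta_n$ to $\delta_n$ by Theorem 2. Suppose that $\delta_n$ has exact order $w_n$. Then $s_n=O(w_n)$. For a sufficiently large fixed $l$, the terms with $j\ge l$ contribute at most $\frac12\delta_{6n+5}$ to the right-hand side in Theorem 3. Hence $\delta_{6n+5}\le2cl\,s_n$, which completes (i).

In case (ii), $s_n=h_n\le b_n\le\delta_n$ (see [10, 13] for the first inequality). In case (iii), taking adjoints in (1.2) gives $s_n(T^*)=s_n(T)$. ∎

Some enlargement of the index in Theorem 3 is unavoidable. For the identity of $l_p^N$ with $p<2$, one has $\delta_{N-1}=1$, whereas $s_{N-1}=N^{1/2-1/p}$ and $s_N=0$.

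The theorem also fails for $p=1$ and for $q=\infty$. Let $T:l_1^k\to l_2^N$ send the unit vectors to a fine net of the sphere. A partition of unity gives an odd map $\phi$ of $S^{N-1}$ into the unit ball of $l_1^k$ with $|T\phi(z)-z|\le\frac12$. Also $\|T^*z\|_\infty\ge\frac12|z|$. By Theorem 1, both $T$ and $T^*$ have $\delta_{N-1}\ge\frac12$. By Grothendieck's theorem, however, both have $s_n=O(n^{-1/2})$ uniformly in $N$ (see [13]).

The maps constructed here are continuous, but no bound on their Lipschitz constants is obtained. It is also left open whether, outside the range $p\ge2\ge q$, the sum in Theorem 3 can be replaced by its first term.
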